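# The Time and Memory Needed to Learn within a Markovian Environment with Binary Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player chooses repeatedly between two actions. In each period one action pays 1 and the other pays 0, according to the hidden state of a Markov chain with $m$ states. We compare a player who does not know the chain with one who does. We determine the limit, as $m\to\infty$, of the smallest worst-case regret per period when she has $m^\beta$ periods, and when she has unlimited time but $m^\beta$ bits of memory. The two limits are the same explicit function of $\beta$. Regret $\varepsilon$ in expected payoff takes $m^{\beta(\varepsilon)+o(1)}$ periods or bits, where $\beta(\varepsilon)=2-(4/\ln 2)\varepsilon^2+o(\varepsilon^2)$. Regret $\varepsilon$ in the binary logarithm of the growth factor takes $m^{2-\varepsilon+o(1)}$. The optimal rules use neither the value of $m$ nor any mixing assumption. Computation is not restricted.

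JEL Classification Numbers: C73, D83.

Keywords: Adaptive Learning, Bounded Memory, Hidden Markov Chains, Regret, Probability Matching.

## 1 Introduction

When payoffs follow a Markov chain, the past says something about which action will pay tomorrow, and a player who knows the chain can profit from this. Much less is understood about what it takes to do so without knowing the chain.

Rustichini (1999) asks whether players with unlimited memory settle on the action that is best on average. Rivas (2007) asks the same of players who remember only their current strategy. He also points out that a long but finite memory need not suffice to learn the environment, because the player cannot tell how many states it has. We take up the quantitative question behind that remark. Against $m$ states of nature, how much memory and how much experience does a player need to do almost as well as someone who knows the environment?

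A sharp version of Rivas's example of a firm facing fashions fixes ideas. The firm divides its capacity between two goods, and in each period only the fashionable one sells. The firm sees which good sold but not the state behind the fashion. It may care about expected sales. Alternatively, it may reinvest its revenue and care about its growth rate, in which case an informed firm should probability match (Kelly, 1956). Under either criterion our benchmark is a firm that knows the chain and forecasts optimally. This is more demanding than the best constant action.

Two bounds are easy. A cycle through $m$ states can show any sequence of $m$ fashions, so nothing can be guaranteed in $m$ periods. The chain has about $m^2$ parameters, so slightly more than $m^2$ periods suffice. It is not clear which bound is closer to the truth, since a single bit per period might leave most of the parameters irrelevant.

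We show that neither bound is the answer and that every exponent between them occurs. For two actions with payoffs 0 and 1, and $1<\beta<2$, the best worst-case regret in $m^\beta$ periods converges to $2-\beta$ under the growth criterion. Under expected payoff it converges to the value of an explicit three-variable program. The same limits hold for a player with unlimited time and $m^\beta$ bits of memory. For example, coming within $0.1$ of the informed expected payoff takes more than $m^{1.94}$ periods, and more than $m^{1.94}$ bits, for large $m$. An informed player needs only $O(\log m)$ bits for the same accuracy.

The closest earlier result is that of Han, Jiang and Wu (2024), who find the optimal prediction error for hidden Markov chains when data are abundant. To our knowledge, the exponent at a fixed accuracy was not known for either resource or either criterion. Our main tool is a comparison between an arbitrary chain and a sparse one obtained by sampling successors of each state. It is precise enough to identify the periods in which the sparse chain loses and how much it can lose in them.

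Section 2 sets up the model and Section 3 describes the rules. Section 4 states and explains the results. Section 5 relates them to earlier work and Section 6 concludes. All proofs are in the Appendix.

## 2 The Model

Logarithms are to base 2, and $H$ denotes entropy. For $x\in[0,1/2]$ let
$$d(x)=1-H(\tfrac12+x),$$
where $H(p)$ is the entropy of a coin with bias $p$.

An *environment* consists of a finite set of states, a transition matrix $\theta$, an initial state $s_0$, and a map $o$ from states to the actions $\{0,1\}$. The states $s_0,s_1,\dots$ follow $\theta$. In period $t$ the *winner* $y_t=o(s_t)$ pays 1 and the other action pays 0. We place no restriction on $\theta$. Winners that are random given the state can be accommodated by doubling the number of states, which changes none of our exponents.

In period $t$ the player chooses a distribution $z_t$ over actions and then observes $y_t$. Her *payoff* is $z_t(y_t)$ and her *growth* is $\log(2z_t(y_t))$. The latter is the logarithmic return of a firm whose investment in the winner doubles while the rest is lost.

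The *informed player* knows the environment, observes past winners, and maximizes the expectation of the criterion under study. A *rule* chooses $z_t$ from past winners and private randomization. Its *regret at horizon $T$* is the informed player's expected average over periods $1,\dots,T$ minus its own. Its *long-run regret* is the upper limit of this quantity as $T\to\infty$.

A *$B$-bit rule* has at most $2^B$ internal states. Its choice is a fixed function of its internal state. The next internal state is drawn from a fixed distribution that depends on the current one and on $y_t$. Any clock it uses counts against its memory.

Taking suprema over environments with at most $m$ states, define
$$\mathcal R_{\rm time}(m,T)=\inf_{\text{rules}}\ \sup\ (\text{regret at horizon }T),$$
$$\mathcal R_{\rm mem}(m,B)=\inf_{B\text{-bit rules}}\ \sup\ (\text{long-run regret}).$$

## 3 The Learning Rules

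Both rules depend only on the criterion and on a large *budget* $S$, which is either the horizon or the number of bits. Time is cut into *blocks* of $K=\lceil(\log S)^2\rceil$ periods. A *plan* prescribes play within one block as a function of the winners seen in that block.

We use exponential weights in its standard form. With $N$ options, $n$ rounds and scores in $[0,1]$, its expected total is at least that of the best option minus $\sqrt{(n/2)\ln N}$, for every sequence of scores (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

### 3.1 Sparse Plans

A *sparse model* has $m'$ states, a winner for each state, and for each state a list of $n$ successors, possibly with repetitions. We require $m'n\le S/K^{10}$. The next state is drawn uniformly from the list of the current state.

Let $Q$ be the process that, with probability $1/2$, runs this model from a uniformly drawn state, and otherwise produces fair coin tosses. Let $q$ be the process that starts a fresh copy of $Q$ at the beginning of the block and, with probability $1/K$, independently in each later period. Write $q_t$ for its forecast of $y_t$ given the earlier winners in the block. For a set $I$ of periods put
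$$F(I)=-\sum_{t\in I}\log q_t(y_t).$$
If $I$ is an interval, then with probability at least $1/(4K)$ a fresh copy starts at its beginning and lasts throughout it, independently of the past. Hence
$$F(I)\le |I|+\log(8K),\qquad F(I)\le-\log\hat p_s(y_I)+\log(8Km')\quad\text{for every }s,\tag{1}$$
where $\hat p_s(w)$ is the probability that the sparse model produces the word $w$ after state $s$.

Under the growth criterion, the plan of a sparse model is to match probabilities: $z_t=q_t$.

Under the payoff criterion, define for each *price* $\kappa>0$
$$z_t^\kappa(1)=\frac12+\frac\kappa2\log\frac{q_t(1)}{q_t(0)},\quad\text{truncated to }[0,1].\tag{2}$$
A *schedule* divides the block into at most $K^{2/3}$ intervals and assigns to each a price in $\{1/K,2/K,\dots,K\}$. The plan averages the choices (2) over all schedules by exponential weights. The logarithm of the number of schedules is $O(K^{2/3}\log K)$, so the plan earns within $o(K)$ of the best schedule.

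The *repertoire* consists of the plans of all sparse models and the plan $z_t\equiv1/2$. Its size $N$ satisfies
$$\log N\le S/K^9\tag{3}$$
for large $S$. By (1), a plan's average growth over a block lies in $[-1,1]$. A plan's *score* in a block is its average payoff, or its average growth rescaled to $[0,1]$. The winners of a block determine the scores of all plans.

### 3.2 Choosing a Plan with Limited Time

The *time rule* draws a plan for each block by exponential weights over the repertoire.

### 3.3 Choosing a Plan with Limited Memory

The *memory rule* cannot record $N$ scores, so it searches instead. Put $\epsilon=1/K$, $M=N\epsilon^{-3}$ and $J=\epsilon^{-4}$, and round scores down to multiples of $\epsilon$.

Time is cut into *epochs* of $M^J$ blocks. At the start of an epoch the rule draws $j$ uniformly from $\{0,\dots,J-1\}$. It then groups $M^j$ blocks into a *slot* and $M$ slots into a *stretch*.

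Within each stretch it runs one *searcher* for each aspiration level $a\in\{0,\epsilon,\dots,1\}$. A searcher begins with a uniformly drawn plan. At the end of each slot it draws a new plan if the average score of its current plan, since that plan was drawn, is below $a$. In each block the player follows one searcher, chosen by exponential weights restarted at the beginning of the stretch.

## 4 Results

### 4.1 Time and Memory

For $1<\beta<2$, let $r(\beta)$ be the maximum of
$$\tau x_1+(1-\tau)x_2$$
over $\tau\in[0,1]$ and $x_1,x_2\in[0,1/2]$, subject to
$$\beta\,\tau\,d(x_1)+(\beta-1)(1-\tau)\,d(x_2)\le(2-\beta)\,\tau.\tag{4}$$
Put $r(\beta)=1/2$ for $\beta\le1$ and $r(\beta)=0$ for $\beta\ge2$. Also put
$$\tilde r(\beta)=\min\{1,\max\{0,2-\beta\}\}.$$

**Proposition 1.** *In the model of Section 2, for every $\beta>0$,*
$$\lim_{m\to\infty}\mathcal R_{\rm time}(m,\lceil m^\beta\rceil)=\lim_{m\to\infty}\mathcal R_{\rm mem}(m,\lceil m^\beta\rceil)=\begin{cases}r(\beta)&\text{under the payoff criterion,}\\ \tilde r(\beta)&\text{under the growth criterion.}\end{cases}$$
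*The rules of Section 3 attain these limits. The limits are unchanged if only irreducible chains are allowed.*

**Proposition 2.** *The function $r$ is continuous, and strictly decreasing on $[1,2]$. Its inverse $\beta(\varepsilon)$, for $0<\varepsilon<1/2$, satisfies*
$$\beta(\varepsilon)\ge\frac{2}{1+d(\varepsilon)},\qquad\beta(\varepsilon)=2-\frac{4}{\ln2}\,\varepsilon^2+o(\varepsilon^2)\quad\text{as }\varepsilon\to0.$$

**Corollary 1.** *Fix $\varepsilon$. The least $T$ with $\mathcal R_{\rm time}(m,T)\le\varepsilon$ and the least $B$ with $\mathcal R_{\rm mem}(m,B)\le\varepsilon$ are both $m^{\beta(\varepsilon)+o(1)}$ under the payoff criterion, for $0<\varepsilon<1/2$. They are both $m^{2-\varepsilon+o(1)}$ under the growth criterion, for $0<\varepsilon<1$.*

Since the rules do not use $m$, one rule with a given budget attains the limit for every exponent $\beta$.

### 4.2 Why No Rule Does Better

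Suppose nature holds a large random table. From time to time she draws a fresh random word and looks up the address formed by that word and her current state. She then displays the word, bit by bit, followed by the answer. The informed player knows the table and can predict the answer. An uninformed player almost never sees the same address twice, so the whole display looks like coin tosses to her.

Nature's constraint is that the word and the answer must both fit in her state. If they have $\alpha\log m$ and $(1-\alpha)\log m$ bits, the table has $m^{1+\alpha}$ addresses and a fraction $1-\alpha$ of the periods is predictable. This gives $\tilde r$.

Under the payoff criterion nature does better by spreading the answer thinly, since a bias $x$ costs only $d(x)$ bits, which is of order $x^2$. She can even use part of the answer to bias the *next* fresh word. That part has to stay in her state through the next lookup, so it takes up room twice. In (4), $\tau$ is the fraction of time spent displaying fresh words, $x_1$ is the bias during that time, and $x_2$ is the bias in the remaining time.

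**Lemma 1.** *Fix $\beta\in(1,2)$, $\zeta>0$ and a criterion. There is $\beta'>\beta$ such that, for large $m$, there is a random irreducible environment with at most $m$ states, taking finitely many values, whose time is divided into sessions of $W_0=O(\log^2m)$ periods with the following properties.*

*(a) Given the environment, the sessions are independent and identically distributed.*

*(b) In each session the informed player's expected average payoff is at least $1/2+r(\beta)-\zeta$, or her expected average growth is at least $2-\beta-\zeta$, according to the criterion.*

*(c) The winners in consecutive sessions of total length $W\le m^{\beta'}$ have entropy at least $(1-o(1))W$, uniformly in $W$.*

### 4.3 Why Sparse Plans Suffice

The harder part is to show that no environment is worse than these tables. Take any chain and sample about $m^\alpha$ successors of each state. The sample represents a transition well unless the realized successor makes the coming winners more than $m^\alpha$ times as likely as they were before.

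After such a transition the plan can guess the state afresh, at a cost of $\log m$ bits. The informed player also has to discover what happened, and this costs her $\alpha\log m$ bits. Moreover, the plan's previous guess remains usable until she has made that discovery. The periods of discovery are therefore covered by two guesses, and this double covering reproduces constraint (4).

**Lemma 2.** *Fix $\alpha\in(0,1)$ and $\beta>1+\alpha$, and let $S=\lceil m^\beta\rceil$. For every environment with at most $m$ states, the repertoire contains a plan with the following property. Against an informed player who is also told the state at the start of the block, its expected regret over the block is at most $(r(1+\alpha)+o(1))K$ in payoff, or $(1-\alpha+o(1))K$ in growth, according to the criterion. The error term is uniform over environments and starting states.*

It remains to find a good plan while storing only a few plans at a time.

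**Lemma 3.** *The memory rule can be implemented with $O(\epsilon^{-5}\log(N/\epsilon))+O(K)$ bits. For every sequence of winners, its expected average score in each epoch is at least that of the best plan minus $O(\epsilon)$.*

## 5 Discussion

### 5.1 Limited Memory: Rivas (2007) and Sharan et al. (2018)

In Rivas (2007) the current strategy is the player's only memory. Corollary 1 shows what such a design must contain in order to exploit serial correlation. If the strategy is stored with finitely many binary digits, a payoff guarantee of $\varepsilon$ against all $m$-state chains requires $m^{\beta(\varepsilon)-o(1)}$ of them.

Almost all of this memory is a cost of learning. A player who knows the chain can restart her Bayesian forecast from the uniform prior every $k$ periods. She then uses $O(k)$ bits and loses at most $(\log m)/k$ in growth per period. By Pinsker's inequality, $O(\varepsilon^{-2}\log m)$ bits give payoff regret $\varepsilon$. This is essentially the short-window observation of Sharan, Kakade, Liang and Valiant (2018).

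### 5.2 Prediction of Hidden Markov Chains: Han, Jiang and Wu (2024)

Universal coding gives growth regret of order $m^2(\log T)/T$; see Gassiat and Boucheron (2003). Han, Jiang and Wu (2024) prove a bound of this kind for predicting the next observation, without mixing assumptions. They match it from below when there are many possible observations or when the horizon exceeds a sufficiently large power of $m$.

Our results concern two possible observations and horizons below $m^2$, where those upper bounds say nothing. Counting parameters gives the wrong exponent there, although it becomes right as $\varepsilon\to0$.

### 5.3 Sources of the Techniques

Replacing a distribution by a sample from it is a standard device; see Wyner (1975) and Althöfer (1994). The restarts in $q$ and the schedules of prices follow Willems (1996) and Herbster and Warmuth (1998). Feder, Merhav and Gutman (1992) relate prediction to compression. Bounding a player's payoff through entropy follows Neyman and Okada (2000), and the codes in Lemma 1 are those of Cohen (1983).

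Peng and Zhang (2023) and Peng and Rubinstein (2023) compete with $N$ experts using memory polylogarithmic in $N$ and the horizon. We need the first power of $\log N$, since a higher power would change our exponents, and we can accept a far longer horizon. The random choice of time scale in Lemma 3 comes from Drucker (2013) and Feige, Koren and Tennenholtz (2017). The latter also combine it with aspiration levels.

## 6 Conclusions

With two actions and binary payoffs, learning an $m$-state environment requires the same power of $m$ in time as in memory. The power moves continuously from 1 to 2 as the required accuracy increases, and we have computed it for expected payoff and for growth.

Three questions remain. We have not determined the factors $m^{o(1)}$. We have not treated general payoff matrices, for which the sizes of payoffs carry further information about the state. Finally, our rules search an enormous repertoire, and we do not know what can be attained with limited computation.

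## References

1. Althöfer, I. (1994): "On Sparse Approximations to Randomized Strategies and Convex Combinations". *Linear Algebra and its Applications* 199, 339–355.
2. Cesa-Bianchi, N. & Lugosi, G. (2006): *Prediction, Learning, and Games*. Cambridge University Press.
3. Cohen, G. (1983): "A Nonconstructive Upper Bound on Covering Radius". *IEEE Transactions on Information Theory* 29, 352–353.
4. Drucker, A. (2013): "High-Confidence Predictions under Adversarial Uncertainty". *ACM Transactions on Computation Theory* 5 (3).
5. Feder, M., Merhav, N. & Gutman, M. (1992): "Universal Prediction of Individual Sequences". *IEEE Transactions on Information Theory* 38, 1258–1270.
6. Feige, U., Koren, T. & Tennenholtz, M. (2017): "Chasing Ghosts: Competing with Stateful Policies". *SIAM Journal on Computing* 46. arXiv:1407.7635.
7. Gassiat, E. & Boucheron, S. (2003): "Optimal Error Exponents in Hidden Markov Models Order Estimation". *IEEE Transactions on Information Theory* 49, 964–980.
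8. Han, Y., Jiang, T. & Wu, Y. (2024): "Prediction from Compression for Models with Infinite Memory, with Applications to Hidden Markov and Renewal Processes". *Conference on Learning Theory*.
9. Herbster, M. & Warmuth, M. (1998): "Tracking the Best Expert". *Machine Learning* 32, 151–178.
10. Kelly, J. (1956): "A New Interpretation of Information Rate". *Bell System Technical Journal* 35, 917–926.
11. Neyman, A. & Okada, D. (2000): "Repeated Games with Bounded Entropy". *Games and Economic Behavior* 30, 228–247.
12. Peng, B. & Rubinstein, A. (2023): "Near Optimal Memory-Regret Tradeoff for Online Learning". *Symposium on Foundations of Computer Science*.
13. Peng, B. & Zhang, F. (2023): "Online Prediction in Sub-linear Space". *Symposium on Discrete Algorithms*.
14. Rivas, J. (2007): "Learning within a Markovian Environment". Working paper, European University Institute.
15. Rustichini, A. (1999): "Optimal Properties of Stimulus-Response Learning Models". *Games and Economic Behavior* 29, 244–273.
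16. Sharan, V., Kakade, S., Liang, P. & Valiant, G. (2018): "Prediction with a Short Memory". *Symposium on Theory of Computing*.
17. Willems, F. (1996): "Coding for a Binary Independent Piecewise-Identically-Distributed Source". *IEEE Transactions on Information Theory* 42, 2210–2217.
18. Wyner, A. (1975): "The Common Information of Two Dependent Random Variables". *IEEE Transactions on Information Theory* 21, 163–179.

## Appendix

### Proof of Proposition 2

Let $1<\beta<2$. The point $(\tau,x_1,x_2)=(\beta-1,0,1/2)$ is feasible, so $r(\beta)\ge(2-\beta)/2>0$. By (4), every maximizer then has $\tau>0$ and $x_1<1/2$. In particular $r(\beta)<1/2$.

Lowering $\beta$ makes (4) strict at a maximizer and allows $x_1$ to rise, so $r$ is strictly decreasing. Shrinking $x_1$ and $x_2$ slightly also makes (4) strict. Thus $r(\beta)$ is the supremum over strictly feasible points, and $r$ is lower semicontinuous. It is upper semicontinuous by compactness, and it tends to $1/2$ as $\beta\to1$.

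Taking $\tau=1$ and $d(x_1)=(2-\beta)/\beta$ gives $\beta(\varepsilon)\ge2/(1+d(\varepsilon))$. Since $d(x)\sim2x^2/\ln2$, it also gives $r(\beta)^2\ge(1+o(1))(2-\beta)(\ln2)/4$ as $\beta\to2$.

Conversely, $d(x)\ge2x^2/\ln2$ and the Cauchy–Schwarz inequality give, at any feasible point,
$$(\tau x_1+(1-\tau)x_2)^2\le\frac{\ln2}{2}\,(2-\beta)\cdot\tau\Big(\frac\tau\beta+\frac{1-\tau}{\beta-1}\Big).$$
As $\beta\to2$, the factor after the dot converges uniformly to $\tau(1-\tau/2)\le1/2$. Hence $r(\beta)^2\sim(2-\beta)(\ln2)/4$, which proves the expansion and continuity at 2. ∎

We also need the dual of the program. For $\kappa>0$, the variational formula for entropy gives
$$\psi(\kappa):=\max_{0\le x\le1/2}\{x-\kappa d(x)\}=\kappa\log\cosh\frac{\ln2}{2\kappa}.$$
The function $\psi$ is 1-Lipschitz, and $\psi(0)=1/2$.

**Fact 1.** *For $\alpha\in(0,1)$ there is $\kappa>0$ such that*
$$\psi((1+\alpha)\kappa)+(1-\alpha)\kappa\le r(1+\alpha),\qquad\psi(\alpha\kappa)\le r(1+\alpha).$$

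*Proof.* In the variables $(\tau,\tau x_1,(1-\tau)x_2)$ the objective is linear and (4) is convex. The point $\tau=1$, $x_1=0$ is strictly feasible. So there is a multiplier $\kappa\ge0$ for which the Lagrangian is everywhere at most $r(1+\alpha)$. Setting $\tau=1$ and $\tau=0$ gives the two inequalities. The second forces $\kappa>0$, since $r(1+\alpha)<1/2$. ∎

### Proof of Lemma 1

**Step 1: codes.** Fix $x\in[0,1/2]$. We claim that there is a linear subspace $C\subset\mathbb F_2^\sigma$ of dimension at most $(d(x)+o(1))\sigma$, as $\sigma\to\infty$, such that every word is within Hamming distance $(1/2-x)\sigma$ of $C$.

A ball of this radius occupies a fraction $\mu\ge2^{-(d(x)+o(1))\sigma}$ of the space. If a subspace leaves a fraction $f$ uncovered, adding a uniformly drawn generator leaves $f^2$ on average. Some choice of $k$ generators therefore leaves at most $(1-\mu)^{2^k}$. This is below $2^{-\sigma}$ once $2^k\ge\sigma/\mu$, which proves the claim.

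Let $V$ contain one word of least weight from each coset of $C$. Every word is uniquely the sum of an element of $C$ and an element of $V$. Elements of $V$ have weight at most $(1/2-x)\sigma$.

For the payoff criterion, choose $(\tau,x_1,x_2)$ that satisfies (4) strictly and has value above $r(\beta)-\zeta/2$. Fix $\sigma$ and codes $(C_i,V_i)$ for $x_i$ whose rates $\delta_i=(\dim C_i)/\sigma$ satisfy
$$\beta\tau\delta_1+(\beta-1)(1-\tau)\delta_2<(2-\beta)\tau.\tag{5}$$
For the growth criterion take $C_1=\{0\}$, $C_2=\mathbb F_2^\sigma$ and $\tau\in(\beta-1,\beta-1+\zeta/2)$ with $\tau<1$. Then (5) holds as well.

For a large integer $\nu$, let $\mathcal C_1,\mathcal V_1$ be the products of $\lfloor\tau\nu\rfloor$ copies of $C_1,V_1$. Let $\mathcal C_2,\mathcal V_2$ be the products of $\lfloor(1-\tau)\nu\rfloor$ copies of $C_2,V_2$. Write $\ell_i$ for the length and $a_i$ for the dimension of $\mathcal C_i$.

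**Step 2: the environment.** Let $\mathcal I=\mathbb F_2^{\ell_1}\times\mathcal C_2\times\mathbb F_2^{\ell_1}$ be the set of addresses. Draw a table $G:\mathcal I\to\mathcal C_2\times\mathcal C_1$ with independent uniform entries.

A session has rounds $n=0,\dots,\nu-1$. The winners in round $n$ are the bits of a word $u_n$ of length $\ell_1$, followed by the bits of $h_n+e_n$. Here $h_n\in\mathcal C_2$, and $e_n$ is drawn uniformly from $\mathcal V_2$.

At the start of a session, $(u_0,h_0,g_1)$ is drawn uniformly from $\mathbb F_2^{\ell_1}\times\mathcal C_2\times\mathcal C_1$. At the start of round $n\ge1$, nature draws $j_n$ uniformly from $\mathcal V_1$ and sets
$$u_n=g_n+j_n,\qquad(h_n,g_{n+1})=G(u_{n-1},h_{n-1},u_n).$$

Given $G$, this is a Markov chain. Its state consists of the position in the session, the triple $(u_n,h_n,g_{n+1})$, and the current $\sigma$ bits of $e_n$, which are drawn when needed. Keep only the states reachable from the start of a session, and let $s_0$ be a state that ends one. The chain is irreducible and (a) holds.

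The number of states is at most $\sigma\nu^22^{\sigma+\ell_1+a_1+a_2}$. Take the largest $\nu$ for which this is at most $m$. Then $W_0=O(\log^2m)$ and
$$\frac{\log|\mathcal I|}{\log m}\longrightarrow\frac{2\tau+(1-\tau)\delta_2}{\tau+\tau\delta_1+(1-\tau)\delta_2}.$$
By (5) the limit exceeds $\beta$. Choose $\beta'$ strictly between the two.

**Step 3: the informed player.** The displayed word $h_n+e_n$ determines $h_n$. In every round $n\ge2$, a player who knows $G$ therefore knows $g_n$ before $u_n$ is displayed, and knows $h_n$ before $h_n+e_n$ is displayed.

Guessing the bits of $g_n$ and $h_n$ succeeds with frequencies at least $1/2+x_1$ and $1/2+x_2$. In the growth construction $e_n=0$. She can divide equally during $u_n$ and then put everything on the winner. Since $\nu\to\infty$, (b) follows.

**Step 4: entropy.** Condition on all the draws and table entries used in earlier sessions. These involve at most $m^{\beta'}$ addresses, and the remaining entries are still independent and uniform.

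Consider an ideal session in which every lookup returns a fresh uniform value. Its winners are fair coin tosses. Each of its addresses is uniform on $\mathcal I$, and any two of them coincide with probability at most $2^{-\ell_1}$. The true and ideal sessions can be coupled to agree until an address is reused. They therefore differ with probability at most
$$\xi=\nu m^{\beta'}/|\mathcal I|+\nu^22^{-\ell_1}=o(1).$$
By Fano's inequality, the conditional entropy of the session's winners is at least $(1-\xi)W_0-1$. The chain rule gives (c) for the initial sessions. By (a), it holds for any consecutive sessions. ∎

### Proof of Lemma 2

Add unreachable states so that there are exactly $m$. Put
$$D=m^\alpha,\qquad\eta=K^{-5},\qquad\Lambda=\log(1/\eta).$$
Note that $\log m=\Theta(\sqrt K)$. Let $p_s(w)$ be the true probability that the winners following state $s$ form the word $w$.

**Step 1: sampling the chain.** Call a transition $s\to s'$ *light* for the word $yw$, where $y$ is a single letter, if
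$$p_{s'}(w)\le D\,p_s(yw).$$
Let $\chi(s,s',yw)$ be the indicator that it is light and that $o(s')=y$. Define $\bar p_s(\varnothing)=1$ and
$$\bar p_s(yw)=\sum_{s'}\theta_{ss'}\,\chi(s,s',yw)\,\bar p_{s'}(w).\tag{6}$$
Thus $\bar p_s(w)\le p_s(w)$ is the probability of producing $w$ using only transitions that are light for the part of $w$ still to come.

For each $s$, draw $n=\lceil DK^{14}\rceil$ successors independently from $\theta_{s\cdot}$, and let $\hat\theta$ be the empirical transition matrix. For large $m$ we have $mn\le S/K^{10}$, so $(\hat\theta,o)$ is a sparse model.

Fix $s$ and a word $yw$ of length at most $K$. Consider the two functions
$$f(s')=\chi(s,s',yw)\,p_{s'}(w),\qquad f(s')=\chi(s,s',yw)\,\bar p_{s'}(w).$$
Each takes values in $[0,Dp_s(yw)]$ and has mean at most $p_s(yw)$ under $\theta_{s\cdot}$. Put $\gamma=\eta/(4K)$. By Bernstein's inequality,
$$\Big|\sum_{s'}(\hat\theta_{ss'}-\theta_{ss'})f(s')\Big|\le\gamma\,p_s(yw)\tag{7}$$
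except with probability $2\exp(-n\gamma^2/(3D))\le2e^{-K^2/48}$. There are at most $m2^{K+2}$ such inequalities, so some sample satisfies all of them. Fix that sample, and use its plan.

Define $\tilde p$ by (6) with $\hat\theta$ in place of $\theta$ and the same $\chi$. Then $\hat p\ge\tilde p$. Suppose $|\tilde p_{s'}(w)-\bar p_{s'}(w)|\le E\,p_{s'}(w)$ for all $s'$. Applying (7) to both functions gives
$$|\tilde p_s(yw)-\bar p_s(yw)|\le\big((1+\gamma)E+\gamma\big)\,p_s(yw).$$
By induction the factor is at most $(1+\gamma)^K-1\le\eta/2$. Therefore
$$\hat p_s(w)\ge\bar p_s(w)-\tfrac\eta2\,p_s(w)\qquad\text{for all }s\text{ and }|w|\le K.\tag{8}$$

**Step 2: a typical block.** Number the periods of the block $1,\dots,K$ and let $s_0$ be the state before it. For a set $I$ of periods let
$$A(I)=-\sum_{t\in I}\log P(y_t\mid s_0,y_1,\dots,y_{t-1}),\qquad X(I)=F(I)-A(I).$$
Thus $X(I)$ is the realized growth regret of the forecast $q$ on $I$. For $0\le c\le b\le K$ and $1\le t\le b$ put
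$$\ell(c,b)=-\log p_{s_c}(y_{c+1}\cdots y_b),\qquad\Gamma(t,b)=\ell(t-1,b)-\ell(t,b).$$
The function $\ell$ is nonnegative and nondecreasing in $b$. Call period $t$ *heavy at $b$* if $\Gamma(t,b)>\log D$. This says that the transition $s_{t-1}\to s_t$ is not light for $y_t\cdots y_b$.

With probability $1-O(K^{-2})$, the following statements hold for all indices.

- (i) $A((c,b])\ge\ell(c,b)-\Lambda$.
- (ii) $\Gamma(t,b')\ge\Gamma(t,b)-\Lambda$ for $t\le b\le b'$.
- (iii) $\ell(c,b)\ge\ell(c',b)-\Lambda$ for $c\le c'\le b$.
- (iv) $X(I)\ge-\Lambda$ for every interval $I$.
- (v) If no period in $(c,b]$ is heavy at $b$, then $F((c,b])\le\ell(c,b)+\log m+O(\Lambda)$.

Statements (i)–(iv) use one observation. If a word $Y$ has conditional law $\mu$, and $\mu'$ is another law determined by the conditioning, then $\mu'(Y)>\mu(Y)/\eta$ with probability at most $\eta$.

For (i), condition on the path up to $c$, so that $\mu=p_{s_c}$, and let $\mu'$ be the informed forecast. For (ii), condition on $s_{t-1},s_t,y_t,\dots,y_b$. The true law of $y_{b+1}\cdots y_{b'}$ is the forecast based on $s_t$ and these winners, and $\mu'$ is the forecast based on $s_{t-1}$ and these winners. For (iii), condition on the path up to $c'$, let $\mu'$ be the forecast based on $s_c,y_{c+1},\dots,y_{c'}$, and discard the nonnegative term $\ell(c,c')$. For (iv), compare $q$ with the informed forecast.

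For (v), condition on $s_c=s$ and let $w=y_{c+1}\cdots y_b$. The probability that no period in $(c,b]$ is heavy at $b$ while $\bar p_s(w)<\eta p_s(w)$ equals
$$\sum_{w:\ \bar p_s(w)<\eta p_s(w)}\bar p_s(w)\le\eta.$$
Outside this event, the hypothesis of (v) and (8) give $\hat p_s(w)\ge(\eta/2)p_s(w)$, and (1) gives the conclusion.

There are $O(K^3)$ choices of indices, so the union bound proves the claim. We work on this event from now on.

**Step 3: periods of discovery.** Put $c_0=0$. Given $c_k$, let $b_{k+1}$ be the least $b\le K$ at which some period in $(c_k,b]$ is heavy, and let $c_{k+1}$ be such a period. If there is no such $b$, stop and put $\bar k=k$ and $b_{\bar k+1}=K$. The $c_k$ are strictly increasing, and by minimality the $b_k$ are nondecreasing. Define
$$R_k=[c_k,b_k]\quad(1\le k\le\bar k),\qquad U=\bigcup_kR_k.$$

A maximal interval of $U$ has the form $[c_i,b_j]=R_i\cup\dots\cup R_j$. For $i\le k\le j$, (ii) gives
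$$\ell(c_k-1,b_j)\ge\log D-\Lambda+\ell(c_k,b_j).$$
For $k<j$, (iii) gives $\ell(c_k,b_j)\ge\ell(c_{k+1}-1,b_j)-\Lambda$. Chaining these inequalities and using (i) yields $A([c_i,b_j])\ge(j-i+1)(\log D-2\Lambda)$. Hence
$$A(U)\ge\bar k\,(\alpha\log m-2\Lambda).\tag{9}$$
By (1) and (iv), $A(U)\le A([1,K])\le K+O(\Lambda)$. It follows that $\bar k=O(\sqrt K)$, so errors of size $O((\bar k+1)\Lambda)$ are $o(K)$.

The set $U$ and its complement $U^c$ in the block are each unions of at most $\bar k+1$ intervals. By (1) and (iv), for $Z=U$ and $Z=U^c$,
$$F(Z)\le|Z|+o(K),\qquad-o(K)\le X(Z)\le|Z|+o(K).\tag{10}$$

**Step 4: the double covering.** Let $I_0=[1,b_1]$, and let $I_k=[c_k,b_{k+1}]$ for $1\le k\le\bar k$.

For $k<\bar k$, no period in $(c_k,b_{k+1}-1]$ is heavy at $b_{k+1}-1$. For $k=\bar k$, no period in $(c_k,K]$ is heavy at $K$. Apply (v) to this part of $I_k$, and (1) to the at most two remaining periods. Since $\ell$ is nondecreasing in its second argument,
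$$F(I_k)\le\ell(c_k,b_{k+1})+\log m+O(\Lambda).$$
For $k\ge1$, (i) and (ii) give
$$A(I_k)\ge\ell(c_k-1,b_{k+1})-\Lambda\ge\ell(c_k,b_{k+1})+\log D-2\Lambda.$$
Thus $X(I_k)\le(1-\alpha)\log m+O(\Lambda)$ for $k\ge1$. By (i), $X(I_0)\le\log m+O(\Lambda)=o(K)$.

Since $I_k$ is the disjoint union of $R_k$ and $(b_k,b_{k+1}]$,
$$\sum_{k=0}^{\bar k}X(I_k)=X([1,K])+\sum_{k=1}^{\bar k}X(R_k).$$
Each $R_k$ meets the union of its predecessors in an interval, possibly empty. By (iv), the last sum is therefore at least $X(U)-\bar k\Lambda$. We obtain
$$X(U^c)+2X(U)\le\bar k\,(1-\alpha)\log m+o(K).$$
By (9) and (10), $\bar k\,\alpha\log m\le|U|-X(U)+o(K)$. Eliminating $\bar k$ gives
$$(1+\alpha)X(U)+\alpha X(U^c)\le(1-\alpha)|U|+o(K).\tag{11}$$

**Step 5: growth.** Add $1-\alpha$ times the inequality $X(U^c)\le|U^c|+o(K)$ to (11), and use $X(U)\ge-o(K)$. The result is
$$X([1,K])\le(1-\alpha)K+o(K).$$
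Outside the typical event we still have $X([1,K])\le F([1,K])\le2K$. Taking expectations proves the claim for growth.

**Step 6: payoff.** Let $f_t$ be the informed player's optimal action, which is a function of $s_0,y_1,\dots,y_{t-1}$. For a price $\kappa$ put
$$\Delta_t^\kappa(y)=\mathbf 1\{f_t=y\}-z_t^\kappa(y).$$
We claim that
$$\sum_yq_t(y)\,2^{\Delta_t^\kappa(y)/\kappa}\le2^{\psi(\kappa)/\kappa}.\tag{12}$$

By symmetry assume $f_t=1$. Put $\lambda=(\ln2)/\kappa$, $v=\frac12\ln(q_t(1)/q_t(0))$ and $z=z_t^\kappa(1)$. The right side of (12) is $\cosh(\lambda/2)$, and the left side is
$$\frac{\cosh(v+\lambda(1-z))}{\cosh v}.$$
If there is no truncation in (2), then $z=1/2+v/\lambda$ and the numerator is $\cosh(\lambda/2)$. If $z=1$, the ratio is 1. If $z=0$, then $v\le-\lambda/2$, so $|v+\lambda|\le|v|$ and the ratio is at most 1. This proves (12).

Write $\Delta^\kappa(I)=\sum_{t\in I}\Delta_t^\kappa(y_t)$. Iterating (12) shows that, for a fixed interval $I$,
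$$\mathbb E\,2^{(\Delta^\kappa(I)-\psi(\kappa)|I|)/\kappa-X(I)}\le1.$$
By Markov's inequality, for any two given prices and with probability $1-O(K^{-3})$, every interval satisfies
$$\Delta^\kappa(I)\le\kappa X(I)+\psi(\kappa)|I|+\kappa\Lambda.\tag{13}$$

Now let $\kappa$ be as in Fact 1. Consider the schedule that uses the available price closest to $(1+\alpha)\kappa$ on $U$, and the one closest to $\alpha\kappa$ on $U^c$. It has $O(\sqrt K)$ intervals, so it is allowed. By (10), rounding the prices changes the bounds by $O(1)$. Summing (13) over its intervals, its realized regret is at most
$$\kappa\big[(1+\alpha)X(U)+\alpha X(U^c)\big]+\psi((1+\alpha)\kappa)\,|U|+\psi(\alpha\kappa)\,|U^c|+o(K).$$
By (11) and Fact 1, this is at most $r(1+\alpha)K+o(K)$.

The plan earns within $o(K)$ of the best schedule on every sequence of winners. The exceptional events contribute $o(K)$ to the expectation. This proves the claim for payoff. ∎

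### Proof of Lemma 3

The rule stores a clock, the scale $j$, the winners of the current block and the searcher being followed. For each of the $\epsilon^{-1}+1$ searchers it stores a plan, that plan's surplus over the aspiration level since it was drawn, and the searcher's total in the stretch. Each counter takes $O(J\log M)$ bits. This gives the memory bound.

Fix the winners and a plan, called the target. In a given stretch, let $\rho_1,\dots,\rho_M$ be the target's average rounded scores in the slots, and let $\bar\rho$ be their mean. If $\bar\rho<\epsilon$, the loss in this stretch is trivially $O(\epsilon)$. Otherwise take an aspiration level $a\in[\bar\rho-2\epsilon,\bar\rho-\epsilon]$.

Call slot $i$ *good* if $\rho_i+\dots+\rho_{i'}\ge a(i'-i+1)$ for all $i\le i'\le M$. Scanning from the left, we can cover the other slots by disjoint intervals on which the target averages less than $a$. On each such interval, $\sum(\bar\rho-\rho_i)$ is at least $\epsilon$ times its length. The number of slots that are not good is therefore at most
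$$\epsilon^{-1}\sum_i|\rho_i-\bar\rho|.$$

If the searcher with level $a$ draws the target at a good slot, it keeps it until the end of the stretch. So the expected number of its draws at good slots is at most $N$. A plan held for $k$ slots has slot averages summing to at least $ak-1$, because it passed every test except possibly the last. The searcher's expected average over the stretch is thus at least
$$\bar\rho-2\epsilon-\frac NM-\frac1{\epsilon M}\sum_i|\rho_i-\bar\rho|.\tag{14}$$
A stretch has at least $\epsilon^{-3}$ blocks, so exponential weights over the searchers loses only a further $O(\epsilon)$ per block.

It remains to average the last term of (14). Pick a block of the epoch uniformly. Let $Z_j$ be the target's average over the group of $M^j$ blocks containing it. The sequence $Z_J,\dots,Z_0$ is a martingale in $[0,1]$, so $\sum_{j<J}\mathbb E(Z_j-Z_{j+1})^2\le1/4$. Hence
$$\frac1J\sum_{j<J}\mathbb E|Z_j-Z_{j+1}|\le\frac1{2\sqrt J}=\frac{\epsilon^2}2.$$
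Averaged over stretches and over the random scale, the last term of (14) is at most $\epsilon/2$. Finally, $N/M=\epsilon^3$, and rounding costs at most $\epsilon$. ∎

### Proof of Proposition 1 and Corollary 1

**Upper bounds.** Let $S=\lceil m^\beta\rceil$. By (3), the time rule loses $O(\sqrt{K\log N/S})=o(1)$ per period against any fixed plan. A final incomplete block costs $O(K)$ in total. By (3) and Lemma 3, the memory rule uses at most $S$ bits for large $S$, and it loses $o(1)$ per period in the long run against any fixed plan.

For $\beta\le1$, compare with the plan $z_t\equiv1/2$. Its regret is at most $1/2$ in payoff and at most 1 in growth.

For $\beta>1$, fix $\alpha\in(0,1)$ with $1+\alpha<\beta$, and compare with the plan from Lemma 2. Telling the informed player the state at the start of every block can only help her. Both rules therefore have regret at most $r(1+\alpha)+o(1)$, or $1-\alpha+o(1)$. Let $1+\alpha$ increase to $\min\{\beta,2\}$ and use continuity.

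**Lower bounds.** Let $1<\beta<2$ and take the random environment of Lemma 1. Let $Y$ be the winners in a window of complete sessions of total length $W\le m^{\beta'}$. Let $\Omega$ be the rule's internal state at the start of the window, or a constant if the window starts in period 1.

Write $\pi_t$ for the probability that $y_t=1$ given $\Omega$ and the earlier winners in the window. The rule's randomization within the window is independent of nature. Its expected total growth in the window is therefore at most
$$\sum_t\mathbb E[1-H(\pi_t)]=W-H(Y\mid\Omega).$$
By the Pinsker and Cauchy–Schwarz inequalities, its expected total payoff exceeds $W/2$ by at most
$$\sum_t\mathbb E\big|\pi_t-\tfrac12\big|\le\sqrt{\tfrac{\ln2}2\,W\big(W-H(Y\mid\Omega)\big)}.$$

For a horizon $T$ with $m\le T\le\lceil m^\beta\rceil$, take the window of all complete sessions. It omits only $o(T)$ periods. By (c), $H(Y)=W-o(W)$.

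For a rule with $B=\lceil m^\beta\rceil$ bits, cut time into consecutive windows of $\lfloor m^{\beta'}/W_0\rfloor$ sessions. In every window,
$$H(Y\mid\Omega)\ge H(Y)-B=W-o(W),$$
uniformly over windows and rules.

In both cases the rule's expected average payoff is at most $1/2+o(1)$, and its expected average growth is at most $o(1)$. By (b), its regret averaged over the random environment is at least $r(\beta)-\zeta-o(1)$, or $2-\beta-\zeta-o(1)$. Some realization gives at least this much. This also holds for long-run regret, because there are finitely many realizations and the upper limit of their average is at most the average of their upper limits. Let $\zeta\to0$.

For horizons $T\le m$, a cycle through $m$ states with independent uniform winners gives regret at least $1/2$ in payoff and at least 1 in growth. For memory and $\beta\le1$, use that $\mathcal R_{\rm mem}$ is nonincreasing in $B$, and let the exponent in the preceding argument decrease to 1. For $\beta\ge2$, it suffices that regret is nonnegative. All the environments used are irreducible. This proves Proposition 1.

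The lower bounds just proved hold uniformly over all horizons and memory sizes up to $\lceil m^\beta\rceil$. Corollary 1 follows from this, the upper bounds, and the strict monotonicity of $r$ and $\tilde r$ on $[1,2]$. ∎
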